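\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[sc]{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\LL}{\mathsf{LowLoss}}

\title{Breaking the $1/2$ Barrier for Approximate Nash Equilibria\\ in Polymatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How well Nash equilibria can be approximated in polynomial time is a central question in algorithmic game theory. For polymatrix games, in which any number of players interact in pairs, the best guarantee independent of the size of the game has stood at $1/2+\delta$ since 2014. Here, we give a deterministic polynomial-time algorithm that computes a $0.4985$-approximate Nash equilibrium of every polymatrix game whose total payoffs lie in $[0,1]$. The graph, the number of players and the number of actions are unrestricted. The algorithm rests on a new building block, which turns linear-programming certificates that hold on average over the players into a guarantee for each player. It does so by slowing down the players on whom others rely. The same block gives the guarantee $1-1.003/k$, for any number of players, when each payoff is a sum of $k$-player tables whose minima sum to at least $0$ and whose maxima sum to at most $1$ for each action. This class includes graphical games with payoffs in $[0,1]$ and at most $k-1$ neighbours per player.
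\end{abstract}

\section*{Introduction}

Every finite game has a Nash equilibrium (NE)~\cite{nash}, but finding one is PPAD-complete even for two players~\cite{dgp,cdt}. This has directed attention to $\epsilon$-approximate Nash equilibria ($\epsilon$-NE), in which payoffs lie in $[0,1]$ and no player can gain more than $\epsilon$ by deviating. The basic question is how small $\epsilon$ can be made in polynomial time. For two players, the early guarantee of $1/2$~\cite{dmp} was soon lowered to $0.3393+\delta$~\cite{ts}, and later to $1/3+\delta$~\cite{dfm} and to less than $0.31$~\cite{lili}. In these bounds, $\delta>0$ is any fixed constant.

Guarantees worsen as players are added. The extension technique gives $1-1/k$ for $k$ players, up to lower-order improvements~\cite{bbm,hrs,bgr}. Using their LegoNE framework, Li, Li and Deng~\cite{legone} found a three-player algorithm outside that paradigm, and Tang, Ding and Fang~\cite{tdf} improved the coefficient of $1/k$ for large $k$. All of these bounds tend to $1$. Under the Exponential Time Hypothesis for PPAD, this cannot be avoided~\cite{dlwz}.

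Polymatrix games behave differently. In such a game each player uses one strategy in a bimatrix game against each neighbour and receives the sum of the payoffs. In 2014, Deligkas, Fearnley, Savani and Spirakis~\cite{dfss} showed that gradient descent on the maximum regret reaches a $(1/2+\delta)$-NE, however many players there are. The appendix of~\cite{legone} certifies the same bound by forgetting the players' indices. On the other side, the problem is PPAD-hard for $\epsilon<2\sqrt{73}-17\approx0.088$~\cite{pure}. To our knowledge, it has remained open whether any constant below $1/2$ can be guaranteed.

The two-player improvements do not carry over directly. They end with a large move towards the dual solution of a linear program. With many players, a dual solution describes only a weighted average of the players. Moving towards it helps most of them, but it can hurt a few, and repairing those few can hurt everyone who depends on them.

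Here, we show that $1/2$ is not the threshold: a $0.4985$-NE of every polymatrix game with payoffs in $[0,1]$ can be computed in polynomial time. The main step is a building block that finds a profile in which every player whose best response earns almost $1$ also earns almost $1$. The block gives each player a weight that grows with the damage she could do to others, and heavier players move more slowly. This makes a single potential function decrease in every round. Composing the block with best responses and mixing gives the result. The same composition beats $1-1/k$ in suitably normalized networks of $k$-player games, again for any number of players.

\section*{Results}

\subsection*{Guarantees Independent of the Number of Players}

\paragraph{Polymatrix Games.}
We use the normalization of~\cite{dfss}, which requires only that each player's \emph{total} payoff lie in $[0,1]$. In particular, different actions of one player may depend on entirely different neighbours.

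\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time algorithm that, given an $n$-player polymatrix game with rational entries and total payoffs in $[0,1]$, returns a $0.4985$-NE. It solves $O(n)$ linear programs.
\end{theorem}

\paragraph{Networks of $k$-Player Games.}
Call a game \emph{$k$-ary} if the payoff of each player $i$ is a sum of explicitly given rational tables $u_{i,e}(s_i,s_e)$. Here $s_i$ is her action, and $s_e$ lists the actions of a set $e$ of at most $k-1$ other players. Call the game \emph{normalized} if, for every player $i$ and every action $a$ of hers,
\begin{equation}\label{eq:norm}
\sum_e\min_{s_e}u_{i,e}(a,s_e)\ge0
\qquad\text{and}\qquad
\sum_e\max_{s_e}u_{i,e}(a,s_e)\le1 .
\end{equation}
Polymatrix games are $2$-ary, with one table per neighbour. Graphical games with at most $k-1$ neighbours per player are $k$-ary, with one table per player. In both cases, \eqref{eq:norm} says exactly that payoffs lie in $[0,1]$. When the sets $e$ of a player overlap, it can be a stronger requirement.

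\begin{theorem}\label{thm:kary}
For every fixed $k\ge2$, a $(1-1.003/k)$-NE of a normalized $k$-ary game with any numbers of players and actions can be computed in deterministic polynomial time. For all sufficiently large $k$, the constant $1.003$ can be replaced by $1.17$.
\end{theorem}

Table~\ref{tab:results} summarizes the guarantees. For games with only $k$ players in total, better bounds than Theorem~\ref{thm:kary} are known when $k$ is $2$, $3$ or large~\cite{lili,legone,tdf}. The point here is that the number of players is unrestricted.

\begin{table}[t]
\centering
\begin{tabular}{l|cc}
\toprule
\textbf{Class of games} & \textbf{Baseline} & \textbf{This paper}\\
\midrule
Polymatrix, payoffs in $[0,1]$ & $1/2+\delta$~\cite{dfss} & $0.4985$\\
Normalized $k$-ary, any fixed $k$ & $1-1/k+\delta$ & $1-1.003/k$\\
Normalized $k$-ary, sufficiently large fixed $k$ & $1-1/k+\delta$ & $1-1.17/k$\\
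\bottomrule
\end{tabular}
\caption{\textbf{Polynomial-time guarantees for arbitrarily many players and actions.} The baseline in the last two rows is obtained by taking small steps towards best responses. It is the case $\alpha=1$ of Lemma~\ref{lem:round}.}\label{tab:results}
\end{table}

\subsection*{A Building Block for Nearly Perfect Payoffs}

\paragraph{Losses Instead of Payoffs.}
Let $A_1,\dots,A_n$ be the players' disjoint action sets and let $A$ be their union. For a vector $v$, write $v(S)=\sum_{a\in S}v_a$. A \emph{profile} is a vector $x\in\R_{\ge0}^A$ with $x(A_i)=1$ for all $i$. A \emph{loss matrix} is a matrix $L\in\Q_{\ge0}^{A\times A}$ such that $(Lx)_a\le1$ for every action $a$ and every profile $x$. The \emph{own loss} and the \emph{best loss} of player $i$ are
\[
\ell^L_i(x)=\sum_{a\in A_i}x_a(Lx)_a,
\qquad
m^L_i(x)=\min_{a\in A_i}(Lx)_a .
\]
Every polymatrix game with payoffs in $[0,1]$ has a loss matrix for which $(Lx)_a$ is one minus the payoff of $a$ against $x$ (Lemma~\ref{lem:matrix}). Our block, $\LL$, bounds each player's own loss in terms of her best loss.

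\begin{theorem}\label{thm:block}
Given a loss matrix $L$ and a rational $\tau\in(0,1)$, one can compute a profile $d$ such that
\begin{equation}\label{eq:block-general}
\ell^L_i(d)\le\tau+\frac{9}{\tau^2}\,m^L_i(d)\qquad\text{for every player }i,
\end{equation}
in time polynomial in the input size and $1/\tau$. One can also compute, in polynomial time and with $O(n)$ linear programs, a profile $d$ such that
\begin{equation}\label{eq:block}
\ell^L_i(d)\le\tfrac13+50\,m^L_i(d)\qquad\text{for every player }i.
\end{equation}
\end{theorem}

For example, under~\eqref{eq:block-general} every player whose best response earns at least $1-\tau^3/9$ earns at least $1-2\tau$.

\paragraph{From Most Players to Every Player.}
Suppose that some players have a large own loss at the current profile $x$. Linear programming duality leaves two possibilities. In the first, a single profile $g$ makes every action of these players noticeably lossy. Mixing a little of $g$ into $x$ then raises their best losses, and we are done. In the second, there is a distribution $\nu$ over their actions whose average loss is small against \emph{every} profile. We then move towards $\nu$.

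The difficulty is that such a move may harm the players who moved earlier. However, the earlier moves also had small average loss against every profile. So the harm that player $j$ could do to them, summed over all $j$, is small. We make the weight of player $j$ grow in proportion to the harm she could do, and divide her step size by her weight. The harm caused by a move is then proportional to the mass moved, regardless of who moves. Added weight is charged the worst possible loss, and we can afford this because little weight is added in total.

\subsection*{From the Block to an Equilibrium}

\paragraph{Composing the Blocks.}
Consider a polymatrix game and a current profile $y$. We keep only the actions whose loss against $y$ is within $\sigma$ of the best. On these actions we compute a profile $d$ in which each own loss is at most $\alpha$ plus $1/h$ times the best loss. We then move to $y'=(1-h)y+hd$. The parameters are $\alpha=1/3$, $h=1/50$ and $\sigma=(1-\alpha)h^2/(1-h)$.

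\paragraph{Approximation Analysis.}
The analysis of this step involves only a few real variables, as in the forgetting step of LegoNE. Fix a player. Let $\ell,m$ be her own and best losses at $y$, let $\ell',m'$ be those at $y'$, and let $\lambda$ be her own loss at $d$. Then
\[
\ell'\le(1-h)^2\ell+h(1-h)(1+m+\sigma)+h^2\lambda,
\qquad
m'\ge(1-h)m+h^2(\lambda-\alpha).
\]
The variable $\lambda$ cancels when we subtract. Under repetition, the bound on the regret $\ell-m$ converges geometrically to
\[
\frac12-\frac{h}{2-h}\Bigl((1-\alpha)(1-h)-\frac12\Bigr).
\]
Arbitrary best responses give only $\alpha=1$, and letting $h\to0$ recovers the known bound of $1/2$. With~\eqref{eq:block}, the limit is $3701/7425<0.4985$.

\section*{Discussion}

We have shown that the polynomial-time threshold for polymatrix games lies strictly below $1/2$. This contrasts with two-action graphical games of unrestricted degree, where $1/2$ is the exact threshold unless PPAD lies in P~\cite{graphical}.

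The result also bears on the index-free analysis of polymatrix games in~\cite{legone}. The specification of $\LL$ treats all players alike, so the analysis of the composed algorithm can still forget their indices. The players are told apart only inside the block, through their weights. Thus the same style of analysis passes $1/2$ once the library contains this block. All proofs in this paper are by hand and do not rely on an automated analyzer.

The improvement is numerically small. The proof loses in two places: added weight is charged the worst possible loss, and so is the admixture of $g$. A wide gap remains between $0.4985$ and the hardness bound of $0.088$. Our guarantees concern ordinary $\epsilon$-NE, and we make no claim about well-supported equilibria.

\section*{Methods}

\subsection*{Background: Regret and Linearized Losses}

Fix a normalized $k$-ary game and put $D=k-1$. For $a\in A_i$, let $\kappa_a(x)\in[0,1]$ be one minus the expected payoff of player $i$ when she plays $a$ and the others follow $x$. Put
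\[
\ell_i(x)=\sum_{a\in A_i}x_a\kappa_a(x),\qquad
m_i(x)=\min_{a\in A_i}\kappa_a(x),\qquad
f_i(x)=\ell_i(x)-m_i(x).
\]
Then $f_i(x)$ is the regret of player $i$, and $x$ is an $\epsilon$-NE if $f(x):=\max_if_i(x)\le\epsilon$.

Order the players within each set $e$. Given profiles $x^1,\dots,x^D$, evaluate each table $u_{i,e}(a,\cdot)$ in expectation, with the $t$-th player of $e$ drawing her action independently according to $x^t$. Let $G_a(x^1,\dots,x^D)$ be one minus the sum of these expectations. The function $G_a$ is affine in each argument, takes values in $[0,1]$ by~\eqref{eq:norm}, and satisfies $G_a(x,\dots,x)=\kappa_a(x)$. The \emph{linearized loss} of $a$ at a profile $y$ is
\[
G^y_a(d)=\frac1D\sum_{t=1}^D G_a(y,\dots,y,\underset{t}{d},y,\dots,y),
\]
where $d$ occupies the $t$-th argument. It is affine in $d$ and takes values in $[0,1]$. For polymatrix games, $G^y_a=\kappa_a$ for every $y$.

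\subsection*{The $\LL$ Block in Detail}

The block has rational parameters $\theta,\gamma,\eta\in(0,1)$. It maintains a profile $x$, a weight $w_i$ for each player, and a vector $q\in\R^A_{\ge0}$. The vector $q$ records the part of $x$ that came from dual solutions, and it is used only in the analysis.

Let $F=\{i:\ell^L_i(x)>\theta+\gamma\}$. For $i\in F$, put $r_i=\ell^L_i(x)-\theta-\gamma$. When $F$ is nonempty, we solve the linear program
\begin{equation}\tag{P}\label{eq:P}
\begin{aligned}
\operatorname*{maximize}_{v,\,g}\quad& v\\
\text{subject to}\quad& (Lg)_a/\theta-r_i\ge v\quad(i\in F,\ a\in A_i),\qquad g\text{ is a profile},
\end{aligned}
\end{equation}
and its dual
\begin{equation}\tag{D}\label{eq:D}
\begin{aligned}
\operatorname*{minimize}_{\nu,\,\pi}\quad& \frac1\theta\sum_{j=1}^n\pi_j-\sum_{i\in F}\nu(A_i)\,r_i\\
\text{subject to}\quad& (\nu^\T L)_b\le\pi_j\quad(j\in[n],\ b\in A_j),\qquad \nu\text{ is a distribution on }\textstyle\bigcup_{i\in F}A_i .
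\end{aligned}
\end{equation}
We regard $\nu$ as a vector in $\R^A$ that vanishes on the other actions. The two programs have the same value by the minimax theorem, because the maximum of $\nu^\T Lg$ over profiles $g$ is $\sum_j\max_{b\in A_j}(\nu^\T L)_b$.

\begin{algorithm}[H]
\caption{$\LL(L;\theta,\gamma,\eta)$}\label{alg:block}
\begin{algorithmic}[1]
\State $x\gets$ any pure profile; \ $q\gets0$; \ $w_i\gets1$ for all $i$
\Loop
\State $F\gets\{i:\ell^L_i(x)>\theta+\gamma\}$
\State \textbf{if} $F=\emptyset$ \textbf{then return} $x$
\State find an optimal solution $(v,g)$ of \eqref{eq:P} and an optimal vertex $(\nu,\pi)$ of \eqref{eq:D}
\State \textbf{if} $v\ge0$ \textbf{then return} $(1-\eta)x+\eta g$
\For{each player $i$}
\State $\rho_i\gets\gamma\,\nu(A_i)/w_i$
\State $x_a\gets(1-\rho_i)x_a+\gamma\nu_a/w_i$ \ and \ $q_a\gets(1-\rho_i)q_a+\gamma\nu_a$, for all $a\in A_i$
\State $w_i\gets w_i+\gamma\pi_i/\theta$
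\EndFor
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection*{The Equilibrium Algorithm}

Algorithm~\ref{alg:main} has rational parameters $h\in(0,1)$ and $\alpha\in[0,1]$. They are chosen so that Theorem~\ref{thm:block} supplies the profile required in line~5.

\begin{algorithm}[H]
\caption{Approximate NE of a normalized $k$-ary game}\label{alg:main}
\begin{algorithmic}[1]
\State $y\gets$ any pure profile; \ $\sigma\gets(1-\alpha)Dh^2/(1-h)$
\For{$500$ rounds}
\State $B_i\gets\{a\in A_i:\kappa_a(y)\le m_i(y)+\sigma\}$ for all $i$
\State $L\gets$ a loss matrix for the functions $G^y_a$, restricted to the action sets $B_1,\dots,B_n$
\State $d\gets$ a profile on $B_1,\dots,B_n$ with $\ell^L_i(d)\le\alpha+m^L_i(d)/h$ for all $i$, computed by $\LL$
\State $y\gets(1-h)y+hd$
\EndFor
\State \Return $y$
\end{algorithmic}
\end{algorithm}

\section*{Related Work}

\paragraph{Approximation in Polymatrix Games.}
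The closest earlier result is the $(1/2+\delta)$ algorithm of Deligkas, Fearnley, Savani and Spirakis~\cite{dfss}, which adapts the descent method of Tsaknakis and Spirakis~\cite{ts}. Our outer loop follows theirs in taking small steps and in restricting attention to approximate best responses. Rubinstein~\cite{rub} proved PPAD-hardness for a small constant, and the explicit bound of $0.088$ is from~\cite{pure}. With two actions per player, a guarantee of $0.191$ is known~\cite{km}.

\paragraph{The Constant $1/2$.}
The same constant arises for fictitious play in two-player games. Conitzer~\cite{con} showed that its guarantee approaches $1/2$, and Goldberg, Savani, S{\o}rensen and Ventre~\cite{gssv} showed that this is essentially tight. Our recurrence with $\alpha=1$ is a discounted form of Conitzer's argument.

\paragraph{Duality and Memory in Equilibrium Algorithms.}
Using a minimax value to choose between holding best responses down and securing a high payoff is a known idea in two-player games; see Czumaj et al.~\cite{cdffjs}. For $k$-player games, Tang, Ding and Fang~\cite{tdf} retain dual certificates across rounds and control the process with a potential function. They obtain $1-c/k$ for every $c<1.586$ and all sufficiently large $k$. Their weights record how far a player has already moved, and their guarantee depends on the total number of players. Our weights record how much harm a player could do to others, which is what makes the bound independent of that number.

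\appendix

\section{Correctness of the Building Block}

In this part, we prove Theorem~\ref{thm:block}. The proof has three steps.
\begin{itemize}
\item First, two invariants bound each player's own loss and the harm that she can do to others.
\item Then, every update decreases a nonnegative potential by more than $\gamma^2$.
\item Finally, the stopping condition gives the claimed inequalities.
\end{itemize}
For a state $(x,q,w)$ of Algorithm~\ref{alg:block}, define
\[
T_i=\bigl(w_i-q(A_i)\bigr)+\sum_{a\in A_i}q_a(Lx)_a,
\qquad
\Phi=\sum_{i=1}^n\,[\,T_i-\theta w_i\,]_+,
\]
where $[t]_+=\max\{t,0\}$. Thus $T_i$ charges the mass $q$ its true loss and charges the rest of the weight a loss of $1$. Primes denote values after an update. Note that $\pi_j=\max_{b\in A_j}(\nu^\T L)_b\ge0$ at every optimal solution of~\eqref{eq:D}.

\begin{lemma}\label{lem:inv}
At the start of every round, $x$ is a profile, $q\ge0$, and $w_i\ge1$ for all $i$. Moreover,
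\begin{align}
q_a&\le w_ix_a &&\text{for all $i$ and all }a\in A_i,\label{eq:I1}\\
(q^\T L)_b&\le\theta w_j &&\text{for all $j$ and all }b\in A_j.\label{eq:I2}
\end{align}
Consequently, $w_i\,\ell^L_i(x)\le T_i\le w_i$.
\end{lemma}

\begin{proof}
The claims hold initially. In an update, $0\le\rho_i\le\gamma<1$ and $w_i'\ge w_i$. Hence $x'\ge0$, $q'\ge0$, and $x'(A_i)=(1-\rho_i)+\rho_i=1$. For $a\in A_i$,
\[
q'_a\le(1-\rho_i)w_ix_a+\gamma\nu_a=w_ix'_a\le w'_ix'_a .
\]
Since $q'\le q+\gamma\nu$ and $L\ge0$, for $b\in A_j$ we have
\[
(q'^\T L)_b\le\theta w_j+\gamma\pi_j=\theta w'_j .
\]
This proves \eqref{eq:I1} and \eqref{eq:I2}. Finally, $(Lx)_a\le1$ gives $T_i\le w_i$, and together with~\eqref{eq:I1} it gives
\[
T_i-w_i\ell^L_i(x)=\sum_{a\in A_i}(w_ix_a-q_a)\bigl(1-(Lx)_a\bigr)\ge0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:progress}
Every update satisfies $\Phi'<\Phi-\gamma^2$. Hence Algorithm~\ref{alg:block} makes fewer than $n/\gamma^2$ updates.
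\end{lemma}

\begin{proof}
Put $C=\sum_j\pi_j$. An update happens only when the value of~\eqref{eq:D} is negative. Since $\nu$ has total mass $1$, this means that
\begin{equation}\label{eq:dual}
\frac C\theta+\theta+\gamma<\sum_i\nu(A_i)\,\ell^L_i(x).
\end{equation}
Define $z\in\R^A_{\ge0}$ by $z_b=\nu_b/w_j$ for $b\in A_j$. Then $x'\le x+\gamma z$, and so $Lx'\le Lx+\gamma Lz$. Using $\gamma\nu(A_i)=\rho_iw_i$, the two parts of $T'_i$ satisfy
\begin{align*}
w'_i-q'(A_i)&=(1-\rho_i)\bigl(w_i-q(A_i)\bigr)+\gamma\pi_i/\theta,\\
\sum_{a\in A_i}q'_a(Lx')_a&\le(1-\rho_i)\sum_{a\in A_i}q_a(Lx)_a+\gamma\sum_{a\in A_i}q_a(Lz)_a+\gamma\sum_{a\in A_i}\nu_a(Lx')_a .
\end{align*}
Adding these and subtracting $\theta w'_i=\theta w_i+\gamma\pi_i$ gives
\begin{equation}\label{eq:player}
T'_i-\theta w'_i\le(T_i-\theta w_i)-\rho_iT_i+\gamma E_i,
\end{equation}
where
\[
E_i=\Bigl(\frac1\theta-1\Bigr)\pi_i+\sum_{a\in A_i}q_a(Lz)_a+\sum_{a\in A_i}\nu_a(Lx')_a\ge0 .
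\]
The three terms are the charge for added weight, the harm done to the old mass, and the loss of the new mass. By~\eqref{eq:I2},
\[
q^\T Lz\le\sum_j\theta w_j\cdot\frac{\nu(A_j)}{w_j}=\theta .
\]
Also $\nu^\T Lx'\le C$, because $x'$ is a profile. Therefore
\begin{equation}\label{eq:errors}
\sum_iE_i\le\Bigl(\frac1\theta-1\Bigr)C+\theta+C=\frac C\theta+\theta .
\end{equation}

We now take positive parts in~\eqref{eq:player}. If $i\notin F$, then $\rho_i=0$. If $i\in F$, then Lemma~\ref{lem:inv} gives
\[
T_i-\theta w_i\ge w_i\bigl(\ell^L_i(x)-\theta\bigr)>\gamma\ge\gamma\nu(A_i)=\rho_iw_i\ge\rho_iT_i .
\]
In both cases $[T_i-\theta w_i-\rho_iT_i]_+=[T_i-\theta w_i]_+-\rho_iT_i$. Since $E_i\ge0$, it follows that
\[
[T'_i-\theta w'_i]_+\le[T_i-\theta w_i]_+-\rho_iT_i+\gamma E_i .
\]
By Lemma~\ref{lem:inv}, $\rho_iT_i\ge\gamma\nu(A_i)\ell^L_i(x)$. Summing over $i$ and applying \eqref{eq:errors} and \eqref{eq:dual}, we obtain
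\[
\Phi'\le\Phi-\gamma\sum_i\nu(A_i)\ell^L_i(x)+\gamma\Bigl(\frac C\theta+\theta\Bigr)<\Phi-\gamma^2 .
\]
Initially $\Phi=(1-\theta)n$, and $\Phi$ is never negative. This bounds the number of updates.
\end{proof}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:block} runs in time polynomial in $1/\gamma$ and the encoding length of $(L,\theta,\gamma,\eta)$.
\end{lemma}

\begin{proof}
We use two standard facts~\cite[Chapters 10 and 14]{sch}. A rational linear program with a finite optimum over a pointed polyhedron has an optimal vertex that can be found in polynomial time. Every vertex has encoding length polynomial in that of the constraints.

The feasible region of~\eqref{eq:D} is pointed, and it depends only on $L$ and $F$. The current profile enters only through the objective. Hence in every round the vectors $\gamma\nu$ and $\gamma\pi/\theta$ have encoding length at most $P$, for one polynomial $P$ in the input length. After $t$ updates, each $w_i$ has $O(tP)$ bits. The next update multiplies a common denominator of the numbers $x_a,q_a$ $(a\in A_i)$ by an integer with $O((t+1)P)$ bits. These numbers lie in $[0,w_i]$, so after $t$ updates they have $O(t^2P)$ bits. By Lemma~\ref{lem:progress}, all numbers and all linear programs have polynomial size.
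\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
The output is $d=(1-\eta)x+\eta g$, where we set $g=x$ if the algorithm stops with $F=\emptyset$. Every player satisfies
\[
\ell^L_i(x)\le\theta+\gamma+m^L_i(g)/\theta .
\]
For $i\in F$ this is the condition $v\ge0$ in~\eqref{eq:P}. For $i\notin F$ it holds because $m^L_i(g)\ge0$.

Expand $\ell^L_i(d)$ bilinearly and bound the three terms that involve $g$ by their coefficients. This gives $\ell^L_i(d)\le(1-\eta)^2\ell^L_i(x)+1-(1-\eta)^2$. Since $L\ge0$, we also have $m^L_i(d)\ge\eta\,m^L_i(g)$. Therefore
\[
\ell^L_i(d)\le1-(1-\eta)^2(1-\theta-\gamma)+\frac{(1-\eta)^2}{\theta\eta}\,m^L_i(d).
\]
The right-hand side is at most $2\eta+\theta+\gamma+m^L_i(d)/(\theta\eta)$. Choosing $(\theta,\gamma,\eta)=(4\tau/9,\,\tau/18,\,\tau/4)$ gives~\eqref{eq:block-general}. Choosing $(\theta,\gamma,\eta)=(1/6,\,1/100,\,1/10)$ gives
\[
\ell^L_i(d)\le0.3331+48.6\,m^L_i(d),
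\]
which implies~\eqref{eq:block}. The running time and the number of linear programs follow from Lemmas~\ref{lem:progress} and~\ref{lem:time}.
\end{proof}

\section{Approximation Analysis of the Equilibrium Algorithm}

In this part, we prove Theorems~\ref{thm:main} and~\ref{thm:kary}. We first check that line~4 of Algorithm~\ref{alg:main} can be carried out, and then bound the effect of one round.

\begin{lemma}\label{lem:matrix}
For each $a\in A$, let $x\mapsto c_a+\sum_bM_{ab}x_b$ be a rational affine function that takes values in $[0,1]$ on profiles. One can compute in polynomial time a loss matrix $L$ such that $(Lx)_a$ equals this function on every profile $x$. The restriction of $L$ to the rows and columns of any nonempty subsets $B_i\subseteq A_i$ is again a loss matrix.
\end{lemma}

\begin{proof}
For $b\in A_j$, put $L_{ab}=M_{ab}-\min_{b'\in A_j}M_{ab'}\ge0$. The number $c_a+\sum_j\min_{b'\in A_j}M_{ab'}$ is the minimum of the function over profiles, so it is nonnegative. Add it to the entries $L_{ab}$ with $b\in A_1$. The resulting matrix has the required values. The last claim holds because a profile on the subsets is also a profile on $A$.
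\end{proof}

\begin{lemma}\label{lem:round}
Let $h\in(0,1)$ and $\alpha\in[0,1]$. If a round of Algorithm~\ref{alg:main} replaces $y$ by $y'$, then for every player $i$,
\begin{equation}\label{eq:round}
1-f_i(y')\ge(1-h)^k\bigl(1-f_i(y)\bigr)+h(1-h)^{D}\bigl(1+(1-\alpha)Dh\bigr).
\end{equation}
Consequently, after $N$ rounds,
\begin{equation}\label{eq:rounds}
1-f(y)\ge\frac{\bigl(1+(1-\alpha)Dh\bigr)\bigl(1-(1-h)^{kN}\bigr)}{\sum_{s=0}^{D}(1-h)^{-s}} .
\end{equation}
\end{lemma}

\begin{proof}
Put $p_0=(1-h)^D$ and $p_1=Dh(1-h)^{D-1}$. Then $p_0\sigma=(1-\alpha)hp_1$. Expand $\kappa_a(y')=G_a(y',\dots,y')$ using $y'=(1-h)y+hd$ in each argument. The terms in which $d$ appears at least twice have total coefficient $1-p_0-p_1$ and values in $[0,1]$. So for every action $a$,
\begin{equation}\label{eq:expand}
0\le\kappa_a(y')-p_0\kappa_a(y)-p_1G^y_a(d)\le1-p_0-p_1 .
\end{equation}
Fix a player $i$ and put $\lambda=\ell^L_i(d)=\sum_{a\in B_i}d_aG^y_a(d)\le1$.

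We first bound her own loss. Average the upper bound in~\eqref{eq:expand} over her strategy in $y'$. On the part that comes from $y$, use $G^y_a(d)\le1$. On the part that comes from $d$, use $\kappa_a(y)\le m_i(y)+\sigma$. This gives
\begin{equation}\label{eq:own}
\ell_i(y')\le(1-h)\bigl[p_0\ell_i(y)+1-p_0\bigr]+h\bigl[p_0(m_i(y)+\sigma)+p_1\lambda+1-p_0-p_1\bigr].
\end{equation}

Next we bound her best loss, using the lower bound in~\eqref{eq:expand}. If $a\in B_i$, then $\kappa_a(y)\ge m_i(y)$, and line~5 gives $G^y_a(d)\ge m^L_i(d)\ge h(\lambda-\alpha)$. If $a\notin B_i$, then $G^y_a(d)\ge0$ and
\[
p_0\kappa_a(y)\ge p_0m_i(y)+p_0\sigma\ge p_0m_i(y)+hp_1(\lambda-\alpha).
\]
Together, the two cases give
\begin{equation}\label{eq:best}
m_i(y')\ge p_0m_i(y)+hp_1(\lambda-\alpha).
\end{equation}

Subtract \eqref{eq:best} from \eqref{eq:own}. The terms in $\lambda$ cancel, leaving
\begin{align*}
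f_i(y')&\le(1-h)p_0f_i(y)+1-p_0+hp_0\sigma-(1-\alpha)hp_1\\
&=(1-h)p_0f_i(y)+1-p_0-(1-\alpha)h(1-h)p_1 .
\end{align*}
Since $(1-h)p_1=Dhp_0$ and $(1-h)p_0=(1-h)^k$, this rearranges to~\eqref{eq:round}.

To obtain~\eqref{eq:rounds}, iterate~\eqref{eq:round} starting from $1-f_i\ge0$, and use the identity
\[
1-(1-h)^k=h(1-h)^D\sum_{s=0}^D(1-h)^{-s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:kary}]
Take $\alpha=1/3$ and $h=1/(50D)$. Since $1/h\ge50$, the guarantee~\eqref{eq:block} supplies the profile in line~5. Pair the terms $s$ and $D-s$ in the denominator of~\eqref{eq:rounds}. By convexity and Bernoulli's inequality,
\[
\sum_{s=0}^D(1-h)^{-s}\le\frac k2\bigl(1+(1-h)^{-D}\bigr)\le\frac k2\Bigl(1+\frac{1}{1-Dh}\Bigr)=\frac{99}{98}\,k .
\]
For $N=500$ we have $(1-h)^{kN}\le e^{-khN}\le e^{-10}$. Hence the output satisfies
\[
k\bigl(1-f(y)\bigr)\ge\frac{76}{75}\cdot\frac{98}{99}\cdot\bigl(1-e^{-10}\bigr)>1.00309\cdot0.99995>1.003 .
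\]
For $k=2$, this says that $f(y)<0.4985$.

For large $k$, take instead $\alpha=1/200$ and $h=3/(4D)$. Once $1/h\ge9/\alpha^2$, the guarantee~\eqref{eq:block-general} with $\tau=\alpha$ supplies the profile in line~5. As $k\to\infty$,
\[
\frac1k\sum_{s=0}^D(1-h)^{-s}\longrightarrow\int_0^1e^{3t/4}\,dt=\frac43\bigl(e^{3/4}-1\bigr)<1.49 .
\]
The numerator of~\eqref{eq:rounds} is at least $1.74625\,(1-e^{-375})$. Since $1.746/1.49>1.17$, we obtain $k(1-f(y))>1.17$ for all sufficiently large $k$.

It remains to bound the running time. The coefficients of each $G^y_a$ can be computed from the tables in polynomial time. By Lemma~\ref{lem:matrix} and Theorem~\ref{thm:block}, each round therefore takes time polynomial in the encoding lengths of the game and of $y$. The number of rounds is an absolute constant, so the whole algorithm runs in polynomial time. For polymatrix games, every call to $\LL$ receives a submatrix of one fixed loss matrix, so encoding lengths do not compound across rounds. Each of the $500$ calls solves $O(n)$ linear programs, which completes the proof.
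\end{proof}

\end{document}
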